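# Two-Hop Redundancy Thresholds for the Communication Cost of Resilient Average Consensus in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication resilient average consensus requires in synchronous directed networks of $n$ agents under $f$-local malicious attacks, with $f$ fixed, identifiable senders, and no signatures. The two-hop method of Yuan and Ishii avoids flooding all initial values, but it asks for $2f+1$ two-hop paths between nodes at distance two. Can less redundancy guarantee that the cost of flooding is avoidable? We consider initial values in $\{-1,0,1\}$ and known bounded-degree networks in which flooding succeeds in $O(\log n)$ rounds, and we find two sharp thresholds. With $2f+1$ paths, $O(\log^2 n)$ bits per agent suffice under every attack. With $2f$ paths, there are networks where every deterministic algorithm needs $\Omega(n)$ bits, even for a small constant error. With $f+1$ paths, $O(\log^2 n)$ bits still suffice to certify the exact average when no attack occurs. With $f$ paths, there are networks where doing so deterministically needs $\Omega(n^{1/6})$ bits. We also show that strong connectivity and $2f+1$ paths suffice for iterative resilient averaging, without any detection of out-neighbors.

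## I. Introduction

Average consensus is attractive in large multi-agent systems because averages can be aggregated. An agent combines what it hears and passes on a few numbers, regardless of how many agents they represent [2]. Adversaries put this property at risk, since a corrupted aggregate is hard to check. Algorithms that discard extreme values keep messages short, but they do not in general preserve the average [3]. The resilient average consensus (RAC) problem asks the normal agents to obtain the average nonetheless.

Two main approaches are known. The first floods every initial value through the network [4] by certified propagation [5], [6], so each agent handles $n$ values. The second keeps an aggregating iteration and monitors it with two-hop information [1], [7]. In directed networks, Yuan and Ishii [1] do this with the majority voting of [8]. Their graph condition asks for $2f+1$ two-hop paths to each node from every node at distance two. It also has clauses on out-neighbors and on the connectivity of the normal nodes.

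The necessity result in [1] concerns one detection algorithm. Flooding succeeds in many networks with fewer two-hop paths, and a better algorithm might aggregate in all of them. We therefore ask: *among networks in which flooding already solves the problem, how many two-hop paths guarantee that its cost can be avoided?*

**Table I.** Bits per node for exact deterministic averaging of values in $\{-1,0,1\}$. Entries refer to the hardest known-topology digraphs of bounded degree that flood in $O(\log n)$ rounds. Flooding costs $O(n\log n)$.

| Guaranteed two-hop paths | Certified output, no attack | Worst-case attack |
|---|---|---|
| $2f+1$ or more | $O(\log^2 n)$ | $O(\log^2 n)$ |
| $f+1,\dots,2f$ | $O(\log^2 n)$ | $\Omega(n)$ |
| $1,\dots,f$ | $\Omega(n^{1/6})$ | $\Omega(n)$ |

Table I gives the answer. Our main results are its two lower bounds, which hold for any form of relaying, coding, or detection.

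- With $2f$ paths, flooding can be optimal up to a logarithmic factor, even for a small constant error. Randomized algorithms need $\Omega(\min\{n,1/\varepsilon\})$ bits for small error $\varepsilon$ (Theorem 3).
- With $f$ paths, the mere possibility of an attack can force polynomial cost on deterministic algorithms with error below $1/(14n)$. This also holds for real-valued messages that are continuous in the initial values when no attack occurs (Theorem 4).

The upper bounds come from one algorithm, in which an agent keeps simulating a malicious in-neighbor instead of disconnecting it (Theorem 1). When senders are identifiable, it also solves the problem of [1] with only the first clause of the graph condition there and strong connectivity (Theorem 2).

Section II fixes the model, and Section III gives the algorithm. Sections IV and V prove the lower bounds. Section VI compares the results with earlier work, and Section VII concludes. Two technical lemmas are proved in the Appendix.

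## II. Preliminaries and Problem Setting

### A. Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n$ nodes, diameter $D$, and in- and out-degrees at most $\Delta$. Node $i$ has in-neighbor set $\mathcal N_i^-$ and out-degree $d_i^+$. We put $\overline{\mathcal N}_i=\mathcal N_i^-\cup\{i\}$.

**Definition 1.** The *two-hop redundancy* $\mu(\mathcal G)$ is the minimum number of two-hop paths from $h$ to $i$, over all pairs with $\operatorname{dist}(h,i)=2$. It is $\infty$ if there is no such pair.

Condition 1) of [1, Assumption 4] says exactly that $\mu(\mathcal G)\ge 2f+1$. For node sets $X$ and $Y$, we write $X\Rightarrow Y$ if all edges from $X$ to $Y$ are present.

### B. Communication and Threat Model

Fix $f\ge1$. Constants in asymptotic notation may depend on $f$. The nodes are divided into a nonempty normal set $\mathcal N$ and an adversary set $\mathcal A$. As in [1], $\mathcal A$ is *$f$-local*: every normal node has at most $f$ in-neighbors in $\mathcal A$. Adversaries are *malicious*. They may collude and send arbitrary messages, but all out-neighbors of a node receive the same message.

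Communication takes place in synchronous rounds. Receivers can identify senders, and there are no signatures. In round 0, each node announces its initial value $x_i\in[-1,1]$. For an adversary, $x_i$ is defined as the announced value, with a missing or malformed announcement read as 0.

In each later round, a node broadcasts one of at most $2^b$ messages, silence included. It then outputs either a number or the symbol $\perp$. Both are functions of its initial value and of what it has received. Unless stated otherwise, algorithms are deterministic and may depend on the whole topology.

### C. Problem Statement

In [1], the target is the average over the set $\mathcal N_0\supseteq\mathcal N$ of nodes that never misbehave. This set is not determined at any finite time. We therefore call
$$\overline X_{\mathcal S}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}x_i$$
an *admissible average* whenever $\mathcal N\subseteq\mathcal S\subseteq\mathcal V$. Allowing all these targets only strengthens the lower bounds. Theorem 2 treats $\overline X_{\mathcal N_0}$ itself.

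**Definition 2.** An algorithm is *$\varepsilon$-sound* if, in every execution, every number output by a normal node is within $\varepsilon$ of an admissible average. It has *worst-case time* $T$ if in every execution all normal nodes output numbers after round $T$. It has *attack-free time* $T_0$ if they do so after round $T_0$ whenever $\mathcal A=\emptyset$.

The two columns of Table I report $bT$ and $bT_0$. An iterative algorithm that guarantees error $\varepsilon$ at time $T$ becomes $\varepsilon$-sound if its other outputs are suppressed. Hence lower bounds on $T$ also bound convergence time.

### D. Flooding

In certified propagation [5], [6], every node broadcasts in each round the table of values it has accepted. Node $i$ accepts $x_v$ in round 0 if $v\in\overline{\mathcal N}_i$. Otherwise, it accepts a value for $v$ once $f+1$ in-neighbors list that value. By induction, normal nodes accept only true values.

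We say that $\mathcal G$ *floods in time $t$* if, in every execution, all normal nodes have accepted all $n$ values after round $t$. Then $D\le t+1$, and for values in $\{-1,0,1\}$ there is a $0$-sound algorithm with $bT=O(nt)$.

The original problem of [1] is also solvable on such a graph. If the broadcasts of all rounds are propagated in the same way, with growing messages, every normal node eventually learns of every deviation.

## III. Averaging by Replication

### A. Algorithm Design

A *reference process* assigns to each node $v$ a state $\sigma_v[k]$. The initial state is a function of $x_v$, and
$$\sigma_v[k+1]=F_v\big((\sigma_h[k])_{h\in\overline{\mathcal N}_v},\,a_v[k]\big).\tag{1}$$
The flag $a_v[k]\in\{0,1\}$ records misbehavior. We set $a_v[-1]=1$ exactly when the announcement of $v$ is missing or malformed. For $k\ge0$, we set $a_v[k]=1$ exactly when $a_v[k-1]=1$ or the broadcast of $v$ in round $k+1$ differs from $(\sigma_h[k])_{h\in\overline{\mathcal N}_v}$.

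In any execution, these rules define *true* states and flags for all nodes, including adversaries. Each normal node maintains them for itself and its in-neighbors.

> **Algorithm 1: Replication at node $i$.**
> After round 0, compute $\sigma_j[0]$ and $a_j[-1]$ for all $j\in\overline{\mathcal N}_i$. In round $k+1$, for $k\ge0$:
> 1. Broadcast the stored states $(\sigma_j[k])_{j\in\overline{\mathcal N}_i}$.
> 2. For each $h$ with $\operatorname{dist}(h,i)=2$, adopt as $\sigma_h[k]$ a value listed for $h$ by at least $f+1$ in-neighbors. If there is none, *stop*: remain silent and output $\perp$ from now on.
> 3. For each $j\in\overline{\mathcal N}_i$, compute $a_j[k]$ from the broadcast of $j$, and then $\sigma_j[k+1]$ by (1).

**Lemma 1.** Every normal node that has not stopped stores only true states and flags. No normal node ever stops if $\mu(\mathcal G)\ge2f+1$, or if $\mu(\mathcal G)\ge f+1$ and $\mathcal A=\emptyset$.

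*Proof.* The claims hold after round 0. Suppose that they hold after round $k$. In round $k+1$, each normal node broadcasts true states or nothing. A value adopted in Step 2 is listed by at least one normal node, so it is true.

If $i$ does not stop, it thus knows $\sigma_h[k]$ for every $h$ within distance two. These nodes include $\overline{\mathcal N}_j$ for all $j\in\overline{\mathcal N}_i$, so Step 3 produces true flags and states.

Under either redundancy hypothesis, at least $f+1$ middle nodes of the two-hop paths from $h$ to $i$ are normal. None of them stopped earlier, so all list $\sigma_h[k]$. Hence $i$ does not stop. ∎

### B. Convergence Analysis

**Theorem 1.** Suppose that the topology is known and the initial values are multiples of $2^{-P}$. There is a $0$-sound algorithm with $b=O(\Delta(P+\log n))$ for which the following hold.

(a) If $\mu(\mathcal G)\ge f+1$, it has attack-free time $2D$.

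(b) If $\mu(\mathcal G)\ge 2f+1$, it has worst-case time $2D$.

*Proof.* Fix a root $\rho$, a shortest-path tree directed toward $\rho$, and a shortest-path tree directed away from it. We use states $(Y_v,R_v)$, initially $(x_v,x_v)$, and ignore the flags. Let
$$Y_v[k+1]=x_v+\sum_hY_h[k],$$
where $h$ ranges over the children of $v$ in the first tree. Let $R_\rho[k]=Y_\rho[k]$. For $v\ne\rho$, let $R_v[k+1]=R_h[k]$, where $h$ is the parent of $v$ in the second tree.

Then $R_v[k]=\sum_{i\in\mathcal V}x_i$ for all $k\ge2D$. A node that has not stopped outputs $R_v[k]/n$ from round $2D$ on, and $\perp$ before. Each state has $O(P+\log n)$ bits, and Lemma 1 gives the remaining claims. ∎

If $\mathcal G$ floods, flooding can run alongside at one bit per round. The algorithm in (a) then eventually produces an output under attack as well.

We next return to the setting of [1], with real-valued messages and local knowledge. Let $\mathcal N_0$ be the set of nodes that are never flagged, that is, whose broadcasts are all correct.

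**Theorem 2.** Let $\mathcal G$ be strongly connected with $\mu(\mathcal G)\ge2f+1$. Suppose that each node $i$ knows $\mathcal N_j^-$ and $d_j^+$ only for $j\in\overline{\mathcal N}_i$. There is an algorithm with $O(\Delta)$ numbers per message such that $\mathcal N\subseteq\mathcal N_0$ and the estimates of all normal nodes converge to $\overline X_{\mathcal N_0}$. These estimates always lie in $[\min_vx_v,\max_vx_v]$.

*Proof.* We apply Algorithm 1 to push-sum [2] with restarts. The state of $v$ is $(x_v,w_v,e_v,y_v,z_v)$, initially $(x_v,1,0,x_v,1)$. We call $e_v$ its epoch. At step $k$, put $e^*=\max_{h\in\overline{\mathcal N}_v}e_h$.

If $a_v[k]=1$ and $w_v=1$, node $v$ is *newly flagged*, and we set $(w_v,e_v,y_v,z_v)\leftarrow(0,e^*+1,0,0)$. Otherwise, we set
$$(y_v,z_v)\leftarrow\sum_{h\in\overline{\mathcal N}_v:\ e_h=e^*}\frac{(y_h,z_h)}{1+d_h^+}+\mathbf 1\{e^*>e_v\}\,w_v\,(x_v,1),\qquad e_v\leftarrow e^*.$$
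The estimate is $y_v/z_v$ if $z_v>0$, and is left unchanged otherwise.

By Lemma 1, normal nodes hold true states and never stop, so they are never flagged. Each pair $(y_v,z_v)$ is a nonnegative combination of the pairs $(x_h,1)$. This proves the interval claim.

A node is newly flagged at most once, so there is a largest epoch $e_{\max}$. Every node reaches it by strong connectivity. A node with $e^*=e_{\max}$ cannot be newly flagged, which has two consequences. First, all shares sent in epoch $e_{\max}$ are collected. Second, $w_v$ has its final value once $v$ is in that epoch.

Thus, on entering epoch $e_{\max}$, node $v$ contributes $(x_v,1)$ if $v\in\mathcal N_0$ and nothing otherwise. If $e_{\max}=0$, this contribution is the initialization. Once all nodes have entered,
$$\sum_v(y_v,z_v)=\sum_{v\in\mathcal N_0}(x_v,1).$$
From then on, the update is multiplication by a fixed primitive column-stochastic matrix. By the Perron–Frobenius theorem, every ratio converges to $\overline X_{\mathcal N_0}$. ∎

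**Remark 1.** Theorem 2 needs neither conditions 2) and 3) of [1, Assumption 4] nor a separate assumption of $(f+1)$-strong connectivity. For example, take a directed ring of at least four layers of $2f+1$ nodes, with consecutive layers joined by $\Rightarrow$. It satisfies our hypothesis, although no out-neighbor is detectable in the sense of [1]. We do assume identifiable senders, which [1] does not.

## IV. Cost of Recovery with $2f$ Paths

### A. Construction of the Graphs

Put $q=2f+1$, and let $m\ge2$ be a power of two. In this section, a *bag* is a set of $q$ nodes with no internal edges. A tree of bags is obtained from a directed tree by replacing its vertices with bags and its edges with $\Rightarrow$. The graph $\mathcal G_m$ has the following parts.

1. A complete binary tree of bags directed away from its root $C$, the *core*, with leaves $Q_1,\dots,Q_m$.
2. For each $l=1,\dots,q$, a complete binary tree of bags directed toward its root $U_l$, with leaves $L_{1,l},\dots,L_{m,l}$. We call it *collector $l$*, and we add $U_l\Rightarrow C$.
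3. For each $i=1,\dots,m$, a *source* $s_i$ with edges to $q$ *relays* $r_{i,1},\dots,r_{i,q}$. We add $\{r_{i,j}\}\Rightarrow L_{i,l}$ for all $j\ne l$.
4. All edges from $Q_i$ to $s_i$, to its relays, and to $L_{i,1},\dots,L_{i,q}$.

Thus collector $l$ hears all relays of each source except the $l$th. The graph is strongly connected, $\Delta\le q^2+q+1$, and $m\le n\le(q+1)(2q+1)m$.

**Lemma 2.** We have $\mu(\mathcal G_m)=2f$, and $\mathcal G_m$ floods in time $O(\log n)$.

*Proof.* Consider a two-hop path whose ends are at distance two. If the middle node lies in a bag, any of the $q$ members of that bag can replace it. Otherwise the middle node is a source or a relay. By part 4, the path then cannot start in $Q_i$. So it leads from $s_i$ to a node of some $L_{i,l}$, and there are exactly $2f$ such paths.

Next, fix an $f$-local set. Every node has a whole bag among its in-neighbors, so some bag contains at most $f$ adversaries. If $X\Rightarrow Y$ and $Y$ contains a normal node, then $X$ contains at most $f$ adversaries. The bags are strongly connected under $\Rightarrow$, so every bag contains at least $f+1$ normal nodes.

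Consequently, once all normal nodes of one bag accept a value, all normal nodes of the network accept it within $O(\log m)$ rounds. Every node other than a source has a whole bag among its out-neighbors, so only the sources remain to be considered.

Each $L_{i,l}$ contains a normal node. Hence any $2f$ relays of $s_i$ include at most $f$ adversaries, and in particular some relay is normal. Omitting that relay shows that at most $f$ of all $q$ relays are adversaries.

Choose $l$ such that $r_{i,l}$ is an adversary, or arbitrarily if there is none. Then $L_{i,l}$ hears at least $f+1$ normal relays, and its normal nodes accept $x_{s_i}$ in round 1. ∎

### B. Reduction to a Counting Problem

The value of each source is recovered by some collector. The difficulty is to count it exactly once.

For a matrix $z\in\{\pm1\}^{m\times q}$ with rows $z_i$, let
$$M(z)=\sum_{i=1}^m\operatorname{maj}(z_i).$$
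A *cylinder intersection* is a set of matrices whose indicator has the form $\chi=\chi_1\cdots\chi_q$, where $\chi_l\in\{0,1\}$ does not depend on column $l$.

**Lemma 3.** Fix an algorithm on $\mathcal G_m$, a time $T$, and a core node. There are executions $\mathrm{Ex}(z)$, with initial values in $\{-1,0,1\}$ and a normal core, such that the following hold.

(a) Every admissible average in $\mathrm{Ex}(z)$ equals $M(z)/n'$ for some $1\le n'\le n$.

(b) The matrices can be partitioned into at most $2^{q^2bT}$ cylinder intersections, on each of which the output of the core node after round $T$ is constant.

*Proof.* Give $s_i$ the value $\operatorname{maj}(z_i)$ and all other nodes the value 0. The adversaries are the relays $r_{i,l}$ with $z_{i,l}\ne\operatorname{maj}(z_i)$. There are at most $f$ for each $i$, and no node hears relays of two sources. So this set is $f$-local, and (a) holds.

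Consider two copies $s_i^{+1}$ and $s_i^{-1}$ of the program of $s_i$, with initial values $+1$ and $-1$. Both are fed with the broadcasts of $Q_i$. Relay $r_{i,l}$ runs its prescribed program, using the broadcasts of $s_i^{z_{i,l}}$ in place of those of $s_i$. For a normal relay this changes nothing. An adversarial relay can compute the other copy because it hears $Q_i$. This defines $\mathrm{Ex}(z)$.

The *transcript* consists of the broadcasts of the $q^2$ nodes in $U_1,\dots,U_q$ in rounds $1,\dots,T$. By induction on $k$, the transcript before round $k$ determines the broadcasts through round $k$ of the tree rooted at $C$ and of all source copies. Together with $z_{i,j}$, it determines those of $r_{i,j}$. Hence, together with the columns other than $l$, it determines those of collector $l$.

Fix a transcript $\tau$. Let $\chi_l(z)=1$ if, in every round, the broadcasts of $U_l$ computed in this way from the earlier part of $\tau$ agree with $\tau$. Then $\chi_l$ does not depend on column $l$. Moreover, $\mathrm{Ex}(z)$ has transcript $\tau$ exactly when all $\chi_l(z)=1$. There are at most $2^{q^2bT}$ transcripts, and each determines the output of the core node. ∎

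### C. The Lower Bound

We need two properties of cylinder intersections, proved in the Appendix.

**Lemma 4.** Let $\delta=4^{-q-1}$.

(a) Suppose that $M\ge-\delta m$ throughout a cylinder intersection, or that $M\le\delta m$ throughout it. Then it contains at most a fraction $\exp(-32^{-q}m/4)$ of all matrices.

(b) Let $\psi$ be a $[0,1]$-valued average of functions, each a sum of at most $2^\Lambda$ indicators of cylinder intersections. Suppose that $\psi\ge2/3$ where $M>0$ and $\psi\le1/3$ where $M<0$. If $m$ is even and sufficiently large, then $\Lambda=\Omega(m)$.

**Theorem 3.** For every $f\ge1$, there are $c_f,\varepsilon_f>0$ such that the following hold on $\mathcal G_m$ for all sufficiently large $m$, even with initial values in $\{-1,0,1\}$.

(a) Every deterministic $\varepsilon_f$-sound algorithm with worst-case time $T$ has $bT\ge c_fn$.

(b) Let $0<\varepsilon\le\varepsilon_f$. Consider a randomized algorithm in which, under every attack, each normal node's output after round $T$ is within $\varepsilon$ of an admissible average with probability at least $2/3$. Then $bT\ge c_f\min\{n,1/\varepsilon\}$.

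*Proof.* (a) Choose $\varepsilon_f\le\delta/((q+1)(2q+1))$, so that $\varepsilon_fn\le\delta m$. By Lemma 3(a), the core output is negative when $M(z)<-\delta m$ and positive when $M(z)>\delta m$. No part of the partition in Lemma 3(b) therefore contains matrices of both kinds. Lemma 4(a) applies to every part and gives
$$2^{q^2bT}\ge\exp(32^{-q}m/4).$$
Thus $bT\ge m/(4q^232^q)=\Omega(n)$.

(b) Let $m'$ be the largest power of two not exceeding $\min\{m,m/(\varepsilon n)\}$. Then $m'=\Omega(\min\{n,1/\varepsilon\})$. By decreasing $\varepsilon_f$, we may assume that $m'$ is large enough for Lemma 4(b).

Expand each $m'\times q$ matrix $z'$ to an $m\times q$ matrix $z$ by repeating every row $m/m'$ times. Cylinder intersections pull back to cylinder intersections under this map. If $M(z')\ne0$, then $|M(z)|\ge2m/m'\ge2\varepsilon n$.

Run $\mathrm{Ex}(z)$ with independent coins for all nodes and for both copies of each source. The colluding relays of a source share the coins of the false copy. For each fixed choice of coins, the proof of Lemma 3(b) applies.

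Let $\psi(z')$ be the probability that the core output is positive. It satisfies the hypotheses of Lemma 4(b) with $\Lambda=q^2bT$. Hence $bT=\Omega(m')$. ∎

**Remark 2.** Adding the omitted edges $\{r_{i,l}\}\Rightarrow L_{i,l}$ raises the redundancy to $2f+1$. By Theorem 1, this alone lowers the cost from $\Omega(n)$ to $O(\log^2n)$.

## V. Cost of Detection with $f$ Paths

On $\mathcal G_m$, the cost is small unless an attack takes place, by Theorem 1(a). We now show that with only $f$ paths, it can be expensive even to confirm a correct average.

### A. Construction of the Graphs

Consider a set of points and a family of subsets called *lines*. A point set $I$ *splits* a line if the line meets both $I$ and its complement. We call $I$ *separable* if no point lies on two lines split by $I$. The following lemma is proved in the Appendix.

**Lemma 5.** For every odd prime $p$, there is a set $\Gamma$ of $p^6$ points with $3p^5$ lines of size $p$, three through each point, having the following property. For every $g\in\Gamma$, there are sets $K_1,K_2,K_3$ with $K_1\cap K_2\cap K_3=\{g\}$ such that $\bigcup_{l\in J}K_l$ is separable for every nonempty $J\subseteq\{1,2,3\}$.

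We first build a base graph. Here bags have three nodes, and all trees are binary of depth $O(\log p)$.

1. For each line $\lambda$, take two trees of bags with a common root $W_\lambda$. The *input tree* is directed toward the root and has leaves $X_{\lambda,g}$, $g\in\lambda$. The *output tree* is directed away from the root and has leaves $Y_{\lambda,g}$, $g\in\lambda$. The nodes of both trees are the *carriers* of $\lambda$.
2. For each point $g$, take a source $s_g$, with $\{s_g\}\Rightarrow X_{\lambda,g}$ for the three lines through $g$.
3. For each carrier or source $v$, take bags $Q_v$ and $L_v$, with $Q_v\Rightarrow\{v\}\cup L_v$. For a carrier, add $\{v\}\Rightarrow L_v$. For a source $s_g$, choose one node in each of the three bags $Y_{\lambda,g}$, and add all edges from these three nodes to $L_{s_g}$.
4. Take a core bag $C$, a tree of bags directed from $C$ to all the $Q_v$, and a tree of bags directed from all the $L_v$ to $C$. These two trees form the *backbone*. For each $\lambda$, arrange that the bags $L_v$ with $v$ in the input tree of $\lambda$, root included, are exactly the leaves of one subtree. Call its root $U_\lambda$.

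To obtain $\mathcal H_p$, replace every node by $f$ *twins* and every edge by $\Rightarrow$. Names now refer to the corresponding sets of twins. The graph is strongly connected, with $n=\Theta(p^6)$ and $\Delta\le9f$.

**Lemma 6.** We have $\mu(\mathcal H_p)=f$, and $\mathcal H_p$ floods in time $O(\log n)$.

*Proof.* The middle node of a two-hop path can be replaced by any of its twins, so $\mu\ge f$. Equality is attained from $s_g$ to $L_v$ for $v\in X_{\lambda,g}$.

Fix a value being flooded, and call a base node *informed* if all its normal twins have accepted it. A base node with three informed in-neighbors is informed one round later, since each of its normal twins hears the value from at least $3f-f\ge f+1$ normal nodes.

Hence, once one backbone bag is informed, all nodes are informed within $O(\log p)$ rounds. Every carrier and every backbone node has a backbone bag among its out-neighbors. The value of a twin of $s_g$ informs the three bags $X_{\lambda,g}$, then the three roots $W_\lambda$, then the three bags $Y_{\lambda,g}$, and finally the backbone bag $L_{s_g}$. ∎

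### B. The Lower Bound

The *module* of $\lambda$ consists of its input tree and the subtree rooted at $U_\lambda$. Nodes that are neither sources nor in a module are *outer* nodes. Three properties follow from the construction:

- Sources hear only outer nodes.
- The module of $\lambda$ hears only itself, outer nodes, and sources on $\lambda$.
- Outer nodes hear only outer nodes and the *gates*, by which we mean the $18fp^5$ nodes in the bags $W_\lambda$ and $U_\lambda$.

For $x\in[-1,1]^\Gamma$, let $\mathrm{Ex}_0(x)$ be the attack-free execution in which the twins of $s_g$ have value $x_g$ and all other nodes have value 0. Let $\tau(x)$ list the broadcasts of the gates in rounds $1,\dots,T_0$. The next lemma shows that these broadcasts nearly determine every individual value.

**Lemma 7.** Consider an $\varepsilon$-sound algorithm with attack-free time $T_0$. If $\sum_gx_g=0$ and $\tau(x)=\tau(x')$, then $\|x-x'\|_\infty\le14\varepsilon n$.

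*Proof.* Since the transcripts agree, the outer nodes behave identically in $\mathrm{Ex}_0(x)$ and $\mathrm{Ex}_0(x')$ through round $T_0$. Let $r$ be the output of a fixed core node at that time. The only admissible average in $\mathrm{Ex}_0(x)$ is 0, so $|r|\le\varepsilon$.

Let $I$ be separable. We construct a hybrid execution in which the sources have the values $x'$ on $I$ and $x$ elsewhere. The adversaries are all carriers of the lines split by $I$. They follow the algorithm, except that the nodes of $X_{\lambda,g}$ replace the broadcasts of $s_g$ by those from $\mathrm{Ex}_0(x)$.

This adversary set is $f$-local. Indeed, the only normal nodes that hear adversaries lie in the bags $L_v$. If $v$ is a carrier, $L_v$ hears only $f$ carriers. If $v=s_g$, it hears $f$ carriers of each line through $g$, and at most one of these lines is split.

Assign the execution $\mathrm{Ex}_0(x')$ to the sources in $I$ and to the modules of lines contained in $I$. Assign $\mathrm{Ex}_0(x)$ to all other nodes. We claim that through round $T_0$, every node broadcasts in the hybrid as it does in its assigned execution.

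This follows by induction on the round. Initial values agree with the assigned executions. Outer nodes and sources hear only nodes that behave identically in the two executions. The module of an unsplit line is assigned the same execution as all its sources. The module of a split line uses the source broadcasts of $\mathrm{Ex}_0(x)$ by construction.

The core node therefore outputs $r$ in the hybrid. Every admissible average there has the form $f\sum_{g\in I}(x'_g-x_g)/n'$ with $n'\le n$. Soundness gives
$$\Big|\sum_{g\in I}(x'_g-x_g)\Big|\le2\varepsilon n.\tag{2}$$
Finally, fix $g$ and take the sets of Lemma 5. By inclusion–exclusion,
$$\mathbf 1_{\{g\}}=\sum_{\emptyset\ne J\subseteq\{1,2,3\}}(-1)^{|J|+1}\,\mathbf 1_{\bigcup_{l\in J}K_l}.$$
Applying (2) to the seven unions yields $|x'_g-x_g|\le14\varepsilon n$. ∎

**Theorem 4.** Let $\varepsilon<1/(14n)$. Every deterministic $\varepsilon$-sound algorithm on $\mathcal H_p$ with attack-free time $T_0$ satisfies
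$$bT_0\ge\frac p{36f}=\Omega(n^{1/6})$$
in each of the following settings.

(a) Messages have $b$ bits, and the initial values range over $\{-1,0,1\}$.

(b) Messages are vectors in $\mathbb R^b$, the initial values range over $[-1,1]$, and in attack-free executions the messages depend continuously on the initial values.

*Proof.* Put $m=p^6$ and $N=18fp^5bT_0$. It suffices to show that $N\ge m/2$.

(a) By Lemma 7, $\tau$ is injective on the zero-sum vectors in $\{-1,0,1\}^\Gamma$. Assigning opposite values to paired coordinates gives at least $3^{(m-1)/2}\ge2^{m/2}$ such vectors. There are at most $2^N$ transcripts, so $N\ge m/2$.

(b) The zero-sum vectors with $\|x\|_\infty=1$ form a centrally symmetric $(m-2)$-sphere, which $\tau$ maps continuously to $\mathbb R^N$. If $N\le m-2$, the Borsuk–Ulam theorem gives such an $x$ with $\tau(x)=\tau(-x)$. This contradicts Lemma 7. Hence $N\ge m-1$. ∎

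Part (b) places no restriction on the response to an attack. It therefore covers linear iterations protected by equality tests and majority votes.

## VI. Discussions and Comparisons with Related Works

The closest lower bounds that we know concern crash failures in undirected networks. Chen, Yu, Zhao, and Gibbons [9] showed that crashes can make summation exponentially more expensive under a time constraint. Zhao, Yu, and Chen [10] nearly determined the tradeoff, in which the cost falls to polylogarithmic when enough time is allowed.

In our setting, no polynomial amount of time helps in this way, even if silence is free. A node sending at most $s$ bits over $T$ rounds has at most $(2T+1)^s$ possible broadcast sequences. The proof of Theorem 3(a) then gives $s=\Omega(n/\log(2T+1))$.

The saving emphasized in [1] is storage. A node with $s$ bits of memory has at most $2^s$ possible messages in a given round, so Theorem 3(a) also gives $sT=\Omega(n)$. The factor $T$ cannot be removed, because the values can be flooded one at a time.

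Several of our tools are borrowed.

- **Replication.** Lenzen and Medina [11] simulate an algorithm on a network enlarged by $2f+1$ copies of each node, and our bags follow their construction. Dolev and Gafni [12] use replicas to confine adversaries to their choice of inputs in complete networks. Lee and Panagou [13] use two-hop votes to reproduce an attack-free iteration under a bounded number of edge attacks. Algorithm 1 places the replicas on the out-neighbors in the given network.
- **Section IV.** The two source copies adapt the argument of Fischer, Lynch, and Merritt [14]. Lemma 3 reduces RAC to the number-on-the-forehead model [15], and Lemma 4 starts from the inequality of Babai, Nisan, and Szegedy [16]. Nearly linear bounds for exact composed majorities appear in [17]. We need a bound that survives a linear gap, and we prove it directly.
- **Section V.** The cancellation in Lemma 7 is inspired by the critical-family method for monotone span programs [18]. The geometry in Lemma 5 is a coset geometry of the kind used in [19].

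The lower bounds concern the hardest directed networks of each redundancy, not every such network. They use a number of adversaries that grows with $n$, and the constants in Theorem 3(a) decrease exponentially in $f$. Theorem 4 relies on the $f$-local constraint being imposed only at normal nodes, as it is in [1].

## VII. Conclusion

We have determined how many two-hop paths guarantee that resilient averaging in directed networks can avoid polynomial communication. For deterministic algorithms on bounded-degree networks that flood in logarithmic time, the threshold is $f+1$ for certifying an attack-free computation and $2f+1$ for completing a computation under attack. The number $2f+1$ in [1] is thus a property of the problem, whereas the conditions on out-neighbors can be dispensed with when senders are identifiable.

The thresholds for undirected networks remain open. So do the best exponent in Theorem 4 and its extension to randomized algorithms.

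## Appendix

### Proof of Lemma 4

Expectations are over uniform matrices. We use the standard box-norm inequality [16], [17], which follows from $q$ applications of the Cauchy–Schwarz inequality. For a cylinder intersection $\chi$ and any complex function $G$,
$$|\mathbb E\,\chi G|^{2^q}\le\mathbb E_{z,z'}\prod_{\omega\in\{0,1\}^q}\mathcal C^{|\omega|}G(z^\omega).\tag{3}$$
Here $z$ and $z'$ are independent, and $\mathcal C$ is complex conjugation. The matrix $z^\omega$ takes column $l$ from $z$ if $\omega_l=0$ and from $z'$ otherwise.

Put $\nu=2\binom{2f}{f}$, which is a multiple of 4, and $\kappa=4^{-q}/2$. We first show that for $0\le\eta\le2^{-q}$ and real $\theta$,
$$\big|\mathbb E\,\chi\,e^{(\eta+\mathrm i\theta)M}\big|\le\exp\!\Big(m\big[2^{q-1}\eta^2-\kappa(1-\cos\nu\theta)\big]\Big).\tag{4}$$

Take $G=e^{(\eta+\mathrm i\theta)M}$. Since the rows are independent, the right side of (3) equals $\Theta^m$, where
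$$\Theta=\mathbb E\,e^{\eta\alpha+\mathrm i\theta\gamma},\qquad\alpha=\sum_\omega\operatorname{maj}(u^\omega),\qquad\gamma=\sum_\omega(-1)^{|\omega|}\operatorname{maj}(u^\omega),$$
and $u,u'$ are independent uniform rows. By (3) with $m=1$, we have $\Theta\ge0$.

If $u$ and $u'$ agree in some coordinate, then $\gamma=0$. Otherwise, which has probability $2^{-q}$, the vectors $u^\omega$ run through all of $\{\pm1\}^q$. In that case $\alpha=0$, and $\gamma$ has a uniform sign and absolute value
$$2\Big|\sum_{j=0}^f(-1)^j\binom qj\Big|=\nu.$$
Thus $\Theta=\mathbb Ee^{\eta\alpha}-2^{-q}(1-\cos\nu\theta)$.

The variable $\alpha$ is symmetric and $|\alpha|\le2^q$, so $\mathbb Ee^{\eta\alpha}\le A:=\exp(4^q\eta^2/2)<2$. For $t\ge0$, we have $A-t\le Ae^{-t/2}$. Hence
$$\Theta\le\exp\!\big(4^q\eta^2/2-2^{-q-1}(1-\cos\nu\theta)\big),$$
which gives (4).

*(a)* By the symmetry $z\mapsto-z$, we may suppose that $M\ge-\delta m$ on the support of $\chi$. With $t=\lfloor\delta m\rfloor$, the integer $M+t$ is nonnegative there. Put $\eta=8^{-q}/2$. The function
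$$H(\zeta)=\mathbb E\big[\chi\,\zeta^{M+t}\big]\,\exp\!\big(\kappa m(1-e^{-\nu\eta}\zeta^\nu)\big)$$
is entire. On the circle $\zeta=e^{\eta+\mathrm i\theta}$, its second factor has modulus $\exp(\kappa m(1-\cos\nu\theta))$. So (4) gives
$$|H(\zeta)|\le\exp\!\big(m\eta(\delta+2^{q-1}\eta)\big)=\exp(\kappa m\eta).$$
By the maximum modulus principle, the same bound holds at $\zeta=1$. Since $\nu\ge4$ and $4\eta\le1$, we have $1-e^{-\nu\eta}\ge2\eta$. Therefore
$$\mathbb E\chi\le\exp(-\kappa m\eta)=\exp(-32^{-q}m/4).$$

*(b)* For $v\in\mathbb Z$, let $\xi(v)=\mathbb E[\psi\,\mathbf 1\{M=\nu v-\nu/2\}]$. Put $\beta=\Pr[M=\nu/2]=\Pr[M=-\nu/2]$. Both $m$ and $\nu/2$ are even, so $\beta\ge1/m$ for large $m$. Unimodality of the binomial distribution and the hypothesis on $\psi$ give
$$0\le\xi(v)\le\beta,\qquad\xi(1)-\xi(0)\ge\beta/3.$$
The Fourier transform of $\xi$ is
$$\hat\xi(\theta)=\sum_v\xi(v)e^{\mathrm iv\theta}=\frac1\nu\sum_{j=0}^{\nu-1}\mathbb E\Big[\psi\,e^{\mathrm i(\theta+2\pi j)(M+\nu/2)/\nu}\Big].$$
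By (4) with $\eta=0$, we have $|\hat\xi(\theta)|\le2^\Lambda e^{-\kappa m(1-\cos\theta)}$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K(t)=\frac1{2\pi}\int\varphi(\theta)e^{-\mathrm it\theta}d\theta$. Fix $h\in(0,1]$ with $h\|K'\|_1\le1/6$, and define
$$\xi_h(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta/h)\hat\xi(\theta)e^{-\mathrm iv\theta}d\theta=\sum_{j\in\mathbb Z}\xi(j)\,hK(h(v-j)).$$
The sum gives $|\xi_h(1)-\xi_h(0)|\le\beta h\|K'\|_1\le\beta/6$. The integral gives $|\xi(v)-\xi_h(v)|\le2^\Lambda e^{-\kappa m(1-\cos h)}$. Together these imply
$$\frac1{6m}\le\frac\beta6\le2^{\Lambda+1}e^{-\kappa m(1-\cos h)},$$
and so $\Lambda=\Omega(m)$. ∎

### Proof of Lemma 5

Let $\Gamma$ consist of the pairs $(u,c)$, where $u\in\mathbb F_p^3$ and $c$ is an antisymmetric $3\times3$ matrix over $\mathbb F_p$. Write $(u\wedge v)_{jk}=u_jv_k-u_kv_j$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors. The line of type $l$ through $(u,c)$ is
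$$\{(u+t\mathbf e_l,\ c+t\,u\wedge\mathbf e_l):t\in\mathbb F_p\}.$$
The lines of each type partition $\Gamma$ into $p^5$ sets of size $p$. Along a line of type $l$, the quantity $c_{jl}-u_ju_l$ is constant for each $j\ne l$.

The bijection $(u,c)\mapsto(u'+u,\ c'+c+u'\wedge u)$ maps lines to lines and takes $(0,0)$ to $(u',c')$. It therefore suffices to treat $g=(0,0)$. Let
$$K_l=\{(u,c):u_l=0\text{ and }c_{jl}=0\text{ for all }j\}.$$
Then $K_1\cap K_2\cap K_3=\{g\}$. Moreover, for $j\ne l$, a line of type $j$ that meets $K_l$ is contained in $K_l$.

Let $I=\bigcup_{l\in J}K_l$. A split line of type $l$ meets some $K_j$ with $j\in J$ without being contained in it, so $j=l$. Thus $l\in J$, and every point of the line satisfies
$$c_{kl}=u_ku_l\quad\text{for all }k\ne l.\tag{5}$$

Suppose that a point $(u,c)$ lies on split lines of two types $l$ and $j$. By (5), both $c_{jl}$ and $c_{lj}$ equal $u_ju_l$. Since $c$ is antisymmetric and $p$ is odd, $u_ju_l=0$. Without loss of generality, $u_l=0$.

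Then (5) places the point in $K_l$. Its line of type $j$ is therefore contained in $K_l\subseteq I$, which contradicts the assumption that this line is split. Hence $I$ is separable. ∎

## References

[1] L. Yuan and H. Ishii, "Resilient average consensus with adversaries via distributed detection and recovery," arXiv:2405.18752, 2024.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *Proc. FOCS*, 2003.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[4] S. M. Dibaji, M. Safi, and H. Ishii, "Resilient distributed averaging," *Proc. American Control Conf.*, 2019. See also arXiv:2107.12450.

[5] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," *Proc. PODC*, 2004.

[6] L. Tseng, N. Vaidya, and V. Bhandari, "Broadcast using certified propagation algorithm in presence of Byzantine faults," *Inf. Process. Lett.*, vol. 115, 2015.

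[7] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[8] L. Yuan and H. Ishii, "Secure consensus with distributed detection via two-hop communication," *Automatica*, vol. 131, 2021.

[9] B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons, "The cost of fault tolerance in multi-party communication complexity," *J. ACM*, vol. 61, 2014.

[10] Y. Zhao, H. Yu, and B. Chen, "Near-optimal communication-time tradeoff in fault-tolerant computation of aggregate functions," *Proc. PODC*, 2014.

[11] C. Lenzen and M. Medina, "Robust routing made easy," arXiv:1705.04042, 2017.

[12] D. Dolev and E. Gafni, "Some garbage in – some garbage out: Asynchronous t-Byzantine as asynchronous benign t-resilient system with fixed t-Trojan-horse inputs," arXiv:1607.01210, 2016.

[13] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," arXiv:2604.02791, 2026.

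[14] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[15] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," *Proc. STOC*, 1983.

[16] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[17] A. Ada, A. Chattopadhyay, O. Fawzi, and P. Nguyen, "The NOF multiparty communication complexity of composed functions," *Comput. Complexity*, vol. 24, 2015.

[18] A. Beimel, A. Gál, and M. Paterson, "Lower bounds for monotone span programs," *Comput. Complexity*, vol. 6, 1996/97.

[19] T. Kaufman and I. Oppenheim, "Construction of new local spectral high dimensional expanders," *Proc. STOC*, 2018.
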